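\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\I}{\mathbf I}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\HB}{\operatorname{B}_s(N,\Sigma_S)}
\newcommand{\Orth}{\operatorname{O}}

\title{Growth factors of Haar-butterfly matrices\\ from complementary corner blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peca-Medlin and Trogdon found the exact distributions of three growth factors of a Haar-butterfly matrix under Gaussian elimination with no pivoting, partial pivoting and rook pivoting. The hard step is to show that no intermediate entry is larger than the last pivot. Their argument derives block formulas for all intermediate matrices and then proves a two-parameter family of inequalities by induction. We prove the full theorem without either ingredient. Complementary diagonal blocks of an orthogonal matrix have the same smallest singular value, and in a butterfly matrix the smaller block is a scaled corner of a butterfly matrix of half the size. This observation settles the hard step in a few lines. It also gives the exact spectral norm of every Schur complement formed during the elimination.
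\end{abstract}

\section{Introduction and background}

Random butterfly matrices are recursively built orthogonal matrices that can be applied quickly. Parker \cite{Pa95} proposed multiplying a linear system by them so that Gaussian elimination (GE) can proceed without pivoting. The stability of the resulting elimination depends on its growth factor, whose distribution can rarely be found exactly in a fixed dimension. Peca-Medlin and Trogdon \cite{PT23} found it for the Haar-butterfly matrices, which are Kronecker products of independent uniform plane rotations.

The $LU$ factors of a Kronecker product are Kronecker products of $LU$ factors, so their norms come from $2\times2$ calculations. The classical growth factor, however, involves every entry that appears during the elimination, and the intermediate matrices are in general not Kronecker products. Controlling those matrices takes up most of the proof in \cite{PT23}. We show that the difficulty disappears if they are measured in the spectral norm.

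\subsection{Overview of results}

Section~\ref{sec:main} states the theorem of \cite{PT23} (Theorem~\ref{thm:main}), outlines the new proof, and records a refinement that comes with it (Corollary~\ref{cor:spectral}). Appendix~\ref{app:background} collects background on Kronecker products and pivoting. Appendix~\ref{app:proofs} contains the complete proofs, whose new step is Proposition~\ref{prop:corner}. Only textbook linear algebra is assumed.

\subsection{Notation and preliminaries}

Throughout, $N=2^n$, matrices are real, and arithmetic is exact. We write $|A|$ for the entrywise absolute value of $A$, $\|A\|_{\max}$ for the largest entry of $|A|$, and $\|A\|_\infty$ for the largest row sum of $|A|$. The spectral norm is $\|A\|_2$ and the smallest singular value is $\smin(A)$. For nonsingular $A$,
\begin{equation}\label{eq:norms}
\|A^{-T}\|_{\max}\le\|A^{-T}\|_2=1/\smin(A).
\end{equation}
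A \emph{corner} of a square matrix is a nonempty leading or trailing principal submatrix, possibly the whole matrix. The group of $2\times2$ orthogonal matrices is $\Orth(2)$. The distribution $\operatorname{Cauchy}(1)$ has density $1/(\pi(1+x^2))$.

\subsection{Growth factors}

We abbreviate GE with no pivoting, partial pivoting and rook pivoting to GENP, GEPP and GERP. Suppose GENP produces $A=LU$. Let $A^{(k)}$ be the matrix obtained after $k-1$ steps, so that $A^{(1)}=A$ and $A^{(N)}=U$. The three growth factors of \cite{PT23} are
\[
\rho(A)=\frac{\|L\|_{\max}\,\max_k\|A^{(k)}\|_{\max}}{\|A\|_{\max}},\qquad
\rho_o(A)=\frac{\big\||L||U|\big\|_\infty}{\|A\|_\infty},\qquad
\rho_\infty(A)=\frac{\|L\|_\infty\|U\|_\infty}{\|A\|_\infty}.
\]
If a pivoting strategy produces $PAQ=LU$, its growth factors are those of GENP applied to $PAQ$. A superscript names the strategy when needed.

\subsubsection{Previous results}

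The proof in \cite{PT23} has two main technical steps. The first (Lemma~B.2 of the arXiv version) gives a recursive block formula for each intermediate matrix $B^{(k)}$ of a butterfly matrix $B$. That formula mixes an intermediate matrix of the half-size butterfly with the half-size butterfly itself, so a bound on intermediate matrices alone does not propagate through it. The second step (Proposition~B.4 there) therefore bounds the trailing block of $\eta B-\varepsilon B^{(k)}$ for all $\eta,\varepsilon$ with $|\eta|,|\varepsilon|,|\eta-\varepsilon|\le1$.

Peca-Medlin \cite{Pe24} adapted these two steps to complete pivoting with suitably ordered angles. The recent account of Gunawan, Peca-Medlin and Zhong \cite[Section~3.3.1]{GPZ26} also rests the result on the closed forms for $B^{(k)}$, and we know of no other proof. In related work, Edelman and Urschel \cite[Section~6]{EU23} followed the intermediate matrices to show that Kronecker products of rook-pivoted matrices are rook-pivoted.

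The two facts about orthogonal matrices that we use (Lemma~\ref{lem:orth}) are classical. The relation between singular values of complementary blocks is part of the CS decomposition \cite{PW94}; see \cite{BNS13} for complementary blocks of Hadamard matrices. The formula for the Schur complement is a case of block inversion, and Urschel \cite[Section~2]{Ur26} uses it to bound growth after Haar orthogonal preconditioning. Barlow and Zha \cite{BZ98} studied the worst-case growth of orthogonal matrices in the spectral norm.

Our contribution is to combine these two facts with the butterfly recursion and to notice that the resulting spectral bound is attained by a single entry. The remaining ideas are from \cite{PT23}: factoring one Kronecker component at a time, identifying the GEPP factorization by its multipliers, and obtaining minimality from the last-pivot bound of Higham and Higham \cite{HH89}. We include their short proofs.

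\subsection{Random butterfly matrices}

A \emph{simple scalar butterfly matrix} of order $N$ has the form
\begin{equation}\label{eq:butterfly}
B=B(\theta_n)\otimes\cdots\otimes B(\theta_1),\qquad
B(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\end{equation}
When the angles are independent and uniform on $[0,2\pi)$, it is called a \emph{Haar-butterfly matrix}, written $B\sim\HB$. The name reflects that its law is the Haar measure on the group of matrices \eqref{eq:butterfly} \cite{Tr19}.

\section{Growth factors of Haar-butterfly matrices}\label{sec:main}

The following is \cite[Theorem~2.3]{PT23}. We express the variables $Y_j$ through the angles of $B$, so that the equalities in distribution become almost sure equalities.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $B\sim\HB$, and put
\[
Y_j=\begin{cases}|\tan\theta_j|&\text{for GENP},\\
\min(|\tan\theta_j|,|\cot\theta_j|)&\text{for GEPP and GERP}.\end{cases}
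\]
The $Y_j$ are independent. With $X\sim\operatorname{Cauchy}(1)$, each has the law of $|X|$ in the first case, and of $|X|$ conditioned on $|X|\le1$ in the second. Almost surely, the following hold.
\begin{enumerate}
\item[(i)] GENP succeeds on $B$. GEPP meets no ties, and its factors $L,U$ are the same for every ordering of the rows of $B$. GERP produces the same factorization as GEPP.
\item[(ii)] For each of the three strategies,
\begin{gather*}
\rho(B)=\prod_{j=1}^n(1+Y_j^2),\qquad
\rho_o(B)=\prod_{j=1}^n\Big(1+\frac{2Y_j^2}{1+Y_j}\Big),\\
\rho_\infty(B)=\prod_{j=1}^n\big(1+\max(Y_j,Y_j^2)\big).
\end{gather*}
\item[(iii)] For GENP, $1\le\rho(B)\le\rho_\infty(B)$ and $1\le\rho_o(B)\le\rho_\infty(B)$. For GEPP and GERP,
\[
1\le\rho(B)\le\rho_o(B)\le\rho_\infty(B)\le N.
\]
\item[(iv)] No pivoting strategy gives a smaller $\rho$ than GEPP. That is,
\[
\rho^{\mathrm{GENP}}(\Pi_1B\Pi_2)\ge\rho^{\mathrm{GEPP}}(B)
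\]
for all permutation matrices $\Pi_1,\Pi_2$ such that GENP succeeds on $\Pi_1B\Pi_2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Consider GENP and let $\gamma=\prod_j|\cos\theta_j|$. Since $B$ is orthogonal, each Schur complement formed during the elimination is the inverse transpose of a corner of $B$. Complementary corners share their smallest singular value. One of the two has order at most $N/2$, and so is $\cos\theta_n$ times a corner of the half-size butterfly. By induction every corner has $\smin\ge\gamma$, and hence no intermediate entry exceeds $1/\gamma$ in modulus. The last pivot, $1/B_{NN}$, attains this bound.

Everything else can be read from the final factors $L$ and $U$. Pivoting amounts to swapping the rows of some of the $2\times2$ components of $B$, which does not affect the argument. The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

The induction in fact computes the smallest singular value of each corner. This gives more than the entrywise bound of \cite{PT23}.

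\begin{corollary}\label{cor:spectral}
In the setting of Theorem~\ref{thm:main}, let $1\le k<N$ and let $2^v$ be the largest power of $2$ dividing $k$. Almost surely, the Schur complement that remains after $k$ steps of GENP, GEPP or GERP has spectral norm
\[
\prod_{j=v+1}^n(1+Y_j^2)^{1/2}.
\]
In particular, this norm equals $\sqrt{\rho(B)}$ for every odd $k$.
\end{corollary}

\subsection{Conclusions}

The bound on intermediate growth depends on just two properties of $B$: it is orthogonal, and its two diagonal half-blocks are multiples of smaller butterfly matrices. The off-diagonal blocks never have to be examined. Nonsimple scalar butterfly matrices, whose diagonal blocks are $\cos\theta\,A_1$ and $\cos\theta\,A_2$ for two possibly different butterflies $A_1,A_2$, have both properties. When all the cosines are nonzero, the same induction bounds their intermediate GENP entries by the largest product of $|\sec\theta|$ along a branch of the recursion tree. The last pivot accounts for only one branch, so this does not settle the question about their exact growth raised in \cite{GPZ26}.

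\appendix

\section{Linear algebra background}\label{app:background}

The Kronecker product $A\otimes C$ is the block matrix $[A_{ij}C]$. It satisfies
\[
(A\otimes C)(A'\otimes C')=AA'\otimes CC',\qquad (A\otimes C)^T=A^T\otimes C^T,\qquad |A\otimes C|=|A|\otimes|C|.
\]
It preserves the classes of orthogonal, permutation, diagonal, unit lower triangular and upper triangular matrices. The entries of $A\otimes C$ are the products of an entry of $A$ with an entry of $C$, and the same is true of absolute row sums. Hence $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are multiplicative over Kronecker products.

\subsection{Gaussian elimination}

We use the following standard facts (see \cite{Hi02}). GENP succeeds on a nonsingular matrix $A$ exactly when all its leading corners are nonsingular. Equivalently, $A=LU$ with $L$ unit lower triangular and $U$ upper triangular. These factors are unique, and GENP returns them.

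The \emph{active block} $S_k$ is the trailing corner of $A^{(k)}$ on the indices $k,\dots,N$. Thus $S_1=A$, and for $k>1$ it is the Schur complement
\[
S_k=H-GE^{-1}F,\qquad\text{where } A=\begin{bmatrix}E&F\\G&H\end{bmatrix}\text{ and $E$ has order $k-1$}.
\]
Its first row is $(U_{ki})_{i\ge k}$ and its first column is $(L_{ik}U_{kk})_{i\ge k}$. Every nonzero entry of $A^{(k)}$ is an entry of one of $S_1,\dots,S_k$.

GEPP takes as pivot an entry of largest modulus in the first column of the active block. GERP, with the convention of \cite{PT23}, starts from that entry and alternates row and column searches until it holds an entry of largest modulus in both its row and its column. The outcome of either search can be recognized from the final factors.

\begin{lemma}\label{lem:pivot}
Let $A$ be nonsingular, and let $PA=LU$ be an $LU$ factorization with $P$ a permutation matrix and $|L_{ik}|<1$ for all $i>k$. Then GEPP, applied to $A$ with its rows in any order, meets no ties and returns $L$ and $U$. If also $|U_{ki}|<|U_{kk}|$ for all $i>k$, then GERP chooses the same pivots.
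\end{lemma}

\begin{proof}
Label each row by its position in $PA$. Suppose the first $k-1$ steps chose rows $1,\dots,k-1$ in that order and moved no columns. The active block is then that of $PA$, up to the order of its rows. Its first column has entries $L_{ik}U_{kk}$, so row $k$ is the unique winner of the column search. That row has entries $U_{ki}$, so under the second hypothesis the row search keeps the same pivot. The lemma follows by induction on $k$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

We begin with the two classical facts about orthogonal matrices.

\begin{lemma}\label{lem:orth}
Let $\begin{bmatrix}E&F\\G&H\end{bmatrix}$ be orthogonal, with $E$ and $H$ square and nonempty. Then $\smin(E)=\smin(H)$. If $E$ is nonsingular, then $H-GE^{-1}F=H^{-T}$.
\end{lemma}

\begin{proof}
Orthogonality gives
\[
E^TE=\I-G^TG,\qquad HH^T=\I-GG^T,\qquad FH^T=-EG^T.
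\]
By the first two identities, $\smin(E)^2=1-\|G\|_2^2=\smin(H)^2$. By the last two, $(H-GE^{-1}F)H^T=HH^T+GG^T=\I$.
\end{proof}

Next comes the main step. We allow reflections as well as rotations, so that row swaps need no separate treatment. Note that the two diagonal entries of a matrix in $\Orth(2)$ have equal modulus.

\begin{proposition}\label{prop:corner}
Let $W=R_n\otimes\cdots\otimes R_1$, where $R_j\in\Orth(2)$ has diagonal entries of modulus $c_j>0$, and put $\gamma=c_1\cdots c_n$. Then every corner of $W$ has smallest singular value at least $\gamma$. Consequently GENP succeeds on $W$, and
\[
\max_k\|W^{(k)}\|_{\max}=1/\gamma.
\]
\end{proposition}

\begin{proof}
We use induction on $n$. The whole matrix has $\smin(W)=1\ge\gamma$, which also covers $n=0$. By Lemma~\ref{lem:orth}, any other corner has the same $\smin$ as its complementary corner, so we may assume that its order is at most $N/2$. Write $W=R_n\otimes W'$. The two diagonal blocks of $W$ of order $N/2$ are $\pm c_nW'$, so our corner is $\pm c_n$ times a corner of $W'$. Its smallest singular value is therefore at least $c_n(c_1\cdots c_{n-1})=\gamma$.

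In particular the leading corners are nonsingular, so GENP succeeds. Each active block $S_k$ is the inverse transpose of the trailing corner of $W$ of the same order. This is Lemma~\ref{lem:orth} for $k>1$, and it is $W=W^{-T}$ for $k=1$. Hence $\|S_k\|_{\max}\le1/\gamma$ by \eqref{eq:norms}. Equality holds for $k=N$, since $S_N=1/W_{NN}=\pm1/\gamma$.
\end{proof}

What remains is a calculation with $2\times2$ matrices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables $\tan\theta_j$ are independent $\operatorname{Cauchy}(1)$, and $\varphi_j=\arctan|\tan\theta_j|$ is uniform on $(0,\pi/2)$. The angle $\min(\varphi_j,\pi/2-\varphi_j)$ is uniform on $(0,\pi/4)$, as is $\varphi_j$ conditioned on $\varphi_j\le\pi/4$. Taking tangents gives the stated laws of the $Y_j$. From now on we work on the almost sure event that $|\tan\theta_j|\notin\{0,1,\infty\}$ for every $j$.

Let $P_j$ be the $2\times2$ row swap if the strategy is GEPP or GERP and $|\tan\theta_j|>1$. Otherwise let $P_j=\I$. Put $R_j=P_jB(\theta_j)\in\Orth(2)$ and $c_j=(1+Y_j^2)^{-1/2}$. One elimination step gives $R_j=L_jU_j$, where
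\begin{equation}\label{eq:two}
|R_j|=c_j\begin{bmatrix}1&Y_j\\Y_j&1\end{bmatrix},\qquad
|L_j|=\begin{bmatrix}1&0\\Y_j&1\end{bmatrix},\qquad
|U_j|=c_j\begin{bmatrix}1&Y_j\\0&1+Y_j^2\end{bmatrix}.
\end{equation}
(The last entry of $|U_j|$ is $1/c_j$ because $|\det R_j|=1$.) Let $P,W,L,U$ be the Kronecker products of the $P_j,R_j,L_j,U_j$, respectively, in the order of \eqref{eq:butterfly}. Then
\[
PB=W=LU,
\]
and Proposition~\ref{prop:corner} applies to $W$ with $\gamma=c_1\cdots c_n$.

\smallskip
(i) For GENP we have $P=\I$, so $B=LU$. For GEPP and GERP every $Y_j$ is less than $1$. Each off-diagonal entry of $|L|$ is zero or a nonempty product of the $Y_j$, and so is less than $1$. By \eqref{eq:two}, $|U_j|$ is a diagonal matrix times $|L_j|^T$. Hence $|U|$ is a diagonal matrix times $|L|^T$, which gives $|U_{ki}|=|U_{kk}||L_{ik}|<|U_{kk}|$ for $i>k$. Now apply Lemma~\ref{lem:pivot}.

\smallskip
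(ii) By (i), the growth factors of $B$ are those of GENP on $W$. By \eqref{eq:two}, $\|R_j\|_{\max}=c_j\|L_j\|_{\max}$, and so $\|W\|_{\max}=\gamma\|L\|_{\max}$. Proposition~\ref{prop:corner} then gives
\[
\rho(B)=\gamma^{-2}=\prod_{j=1}^n(1+Y_j^2).
\]
The other two growth factors are multiplicative over the Kronecker components. Their formulas follow from these consequences of \eqref{eq:two}:
\begin{align*}
\|R_j\|_\infty&=c_j(1+Y_j),&\big\||L_j||U_j|\big\|_\infty&=c_j(1+Y_j+2Y_j^2),\\
\|L_j\|_\infty&=1+Y_j,&\|U_j\|_\infty&=c_j\big(1+\max(Y_j,Y_j^2)\big).
\end{align*}

(iii) For $y>0$, the number $2y^2/(1+y)$ is the harmonic mean of $y$ and $y^2$, so it lies between them. For $y\le1$ this reads $y^2\le 2y^2/(1+y)\le y\le1$. Compare the products in (ii) factor by factor.

\smallskip
(iv) Take $Y_j$ and $\gamma$ as for GEPP, so that $\|B\|_{\max}=\gamma\|L\|_{\max}=\gamma$. Suppose GENP succeeds on the orthogonal matrix $\Pi_1B\Pi_2$. By Lemma~\ref{lem:orth} with $H$ of order one, its last pivot is the reciprocal of an entry of $B$, and so has modulus at least $1/\gamma$. Its unit lower triangular factor has max-norm at least $1$. Therefore
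\[
\rho^{\mathrm{GENP}}(\Pi_1B\Pi_2)\ge\gamma^{-2}=\rho^{\mathrm{GEPP}}(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Take $W$ as in the preceding proof. Let $s_n(k)$ be the common smallest singular value of its leading corner of order $k$ and its trailing corner of order $N-k$. Passing to the smaller corner, as in Proposition~\ref{prop:corner}, gives
\[
s_n(N/2)=c_n,\qquad s_n(k)=c_n\,s_{n-1}\big(k\bmod (N/2)\big)\quad\text{for }k\ne N/2.
\]
The second rule does not change $v$, so $s_n(k)=c_n\cdots c_{v+1}$. By Lemma~\ref{lem:orth}, $\|S_{k+1}\|_2=1/s_n(k)$.
\end{proof}

\end{document}
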